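# The Exponential Price of Optimism in Contextual Dependent Click Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study list recommendation in the dependent click model with generalized linear attraction probabilities. The agent knows only that the termination probabilities $v_1>\dots>v_K$ decrease, and it does not see the user leave. Let $\alpha<1$ be the largest possible attraction probability. Consider any algorithm that sorts items by valid upper confidence bounds and gives no bonus to the zero feature vector. For all sufficiently large horizons $n$, we prove that its regret is
$$\Omega\Big(v_K\sqrt n\prod_{k<K}\frac{1-\alpha v_k}{\sqrt{1-\alpha}}\Big)$$
on some two-dimensional instance whose termination probabilities are close to $v$. If $v_1\le1/2$, the product is exponential in $K$, and in fixed dimension the bound is tight up to $1/v_K$ and logarithms. Without optimism, regret $\tilde O(KL\sqrt{dn})$ is attainable for $L$ items in dimension $d$. When $\sum_kv_k\le1$, we determine how the regret falls as optimism is allowed to fail more often, up to factors polynomial in $K,L,d$ and $\log n$. We also show that no algorithm, optimistic or not, can satisfy both the confidence bound and the regret bound stated for this model by Liu, Li and Zhang.

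## 1 Introduction

A web recommender displays a ranked list and learns from the clicks it receives. The usual way to balance exploration and exploitation is *optimism*: compute an upper confidence bound on the attraction of each item, and display the items with the largest bounds. In the cascade model, where the user stops at her first click, this approach is close to optimal with or without features [1, 2].

The *dependent click model* (DCM) allows several clicks [3]. After each click the user leaves with a probability that depends on the position. The agent cannot tell whether the items after the last click were rejected or never examined. Katariya et al. [4] introduced the corresponding bandit problem, assuming that the order of the termination probabilities is known.

Liu, Li and Zhang [5] added $d$-dimensional features and a generalized linear model. Their Lemma 1 states a confidence ellipsoid of radius $\tilde O(\sqrt d)$ for the Gram matrix of all items up to the last click. Their Theorem 1 states regret $\tilde O(dK^{3/2}\sqrt n)$ for the resulting optimistic algorithm, with lists of length $K$. However, whether an item enters this Gram matrix depends on its own click, so the usual martingale argument does not apply directly. One might hope that a better estimator would recover these bounds, or even improve them. We show that no estimator recovers both.

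We make four contributions. First, we use an exact identity of the DCM to build two instances that are exponentially hard to distinguish on a fixed list. Second, we prove a regret lower bound for the optimistic algorithms defined in Section 2, whatever estimator they use. At long horizons it is exponential in $K$ if the termination probabilities lie in a fixed closed subinterval of $(0,1/(1+\sqrt{1-\alpha}))$. Third, we prove a trade-off between regret and confidence radius that applies to all algorithms. Fourth, we give upper bounds showing that this threshold and the bases of the exponentials are sharp. When $\sum_kv_k\le1$, they also match the dependence on the number of non-optimistic steps, up to polynomial factors.

Other failures of optimism are known. Lattimore and Szepesvári [6] show that it is asymptotically suboptimal on individual linear bandits, for confidence sets contained in a least-squares ellipsoid. It also fails in partial monitoring [7], and Foster and Rakhlin [8] describe a specially built function class on which UCB loses an exponential factor. Our gap is in worst-case regret, occurs in a standard click model with two features, and does not restrict the shape of the confidence sets. The DCM lower bound of [4] is asymptotic and assumes equal termination probabilities, and it does not separate classes of algorithms.

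## 2 Problem Formulation

Let $E=[L]$ be the item set, let $2\le K\le L$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. At step $t\in[n]$ the agent sees vectors $x_{t,a}\in\mathbb B$, which are fixed in advance. Item $a$ has attraction probability $w_t(a)=\mu(\theta_*^\top x_{t,a})$ for an unknown $\theta_*\in\mathbb B$. The known link $\mu$ satisfies
$$0<c_\mu\le\mu'\le k_\mu\ \text{ on }[-1,1],\qquad \mu(-1)>0,\qquad \alpha:=\mu(1)<1 .$$
The logistic link is an example. Throughout, $c$ and $C$ are positive constants that depend only on $\mu$ and may change from line to line.

The agent displays a list $A=(a_1,\dots,a_K)$ of distinct items, which the user scans from the top. She clicks an examined item $a_k$ with probability $w_t(a_k)$, and after that click she leaves satisfied with probability $v_k$. All these events are independent. The agent observes only the clicks. It knows that the *profile* $v$ is decreasing, but it does not know its values. The expected reward and the regret are
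$$f(A,v,w)=1-\prod_{k=1}^K\big(1-v_kw(a_k)\big),\qquad \mathcal R(n)=\mathbb E\sum_{t=1}^n\Big(\max_Af(A,v,w_t)-f(A_t,v,w_t)\Big).$$
An optimal list consists of the $K$ most attractive items in decreasing order.

We consider two forms of optimism. Both may use the whole history and private randomness.

- An *index algorithm* computes numbers $U_t(a)$ such that $U_t(a)\le\mu(0)$ whenever $x_{t,a}=0$. It displays the $K$ items of largest index in decreasing order, breaking ties as it wishes. Step $t$ is *valid* if $U_t(a)\ge w_t(a)$ for all $a$. The algorithm is *capped* if $U_t(a)\le\mu(\|x_{t,a}\|_2)$ always.
- A *list algorithm* chooses a nonempty compact set $\Theta_t\subseteq\mathbb B$ and a surrogate profile $\tilde v_t\in(0,1]^K$. It maximizes $f(A,\tilde v_t,\mu(\vartheta^\top x_{t,\cdot}))$ jointly over $A$ and $\vartheta\in\Theta_t$, and displays the maximizing list. Step $t$ is *valid* if $\theta_*\in\Theta_t$.

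An algorithm of either form is *$M$-optimistic* if, on every instance under consideration, with probability at least $1/2$ at most $M$ steps are invalid. The usual high-probability guarantee corresponds to $M=0$.

The condition at $x=0$ says that an item whose attraction is known exactly receives no bonus. Some condition is needed, since indices close to 1 can produce any list. The index of [5] satisfies it, as does every index $\sup_{\vartheta\in\Theta_t}\mu(\vartheta^\top x)$. The latter is capped if $\Theta_t\subseteq\mathbb B$.

For a profile $v$, put $v_{K+1}=0$ and
$$p=\prod_{k<K}(1-\alpha v_k),\qquad q=(1-\alpha)^{K-1},\qquad \eta=K^{-2}\min_{k\le K}(v_k-v_{k+1}).$$
When all items have attraction $\alpha$, the user reaches the last position with probability $p$, and reaches it without clicking with probability $q$. An instance is *near $v$* if its contexts do not change over time and its profile $v'$ is strictly decreasing with $v_k-\eta\le v_k'\le v_k$ for all $k$.

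Finally, let $\mathcal C_t$ be the position of the last click, or 0 if there is none. The Gram matrix of [5], with regularizer $K$, is
$$V_n=KI+\sum_{t\le n}\sum_{k\le\mathcal C_t}x_{t,a^t_k}x_{t,a^t_k}^\top .$$
We write $\|x\|_V^2=x^\top Vx$.

## 3 Construction and Results

Throughout this section, $d\ge2$ and $1>v_1>\dots>v_K>0$.

### 3.1 Construction

Adding a few sessions without clicks to a DCM produces another DCM. An exponentially small addition can noticeably change the parameters at the end of the list. This is analogous to the non-identifiability of capture–recapture models in which the number of animals never caught is unknown [9].

**Lemma 1.** *Fix a list with attraction probabilities $w_1,\dots,w_K\in(0,1)$. For $\epsilon>0$ and $0\le k<K$, let $\epsilon_k=\epsilon\prod_{k<j<K}(1-w_j)$. Define*
$$w_k'=\frac{w_k}{1+\epsilon_{k-1}}\ \ (k\le K),\qquad 1-v_k'=(1-v_k)(1+\epsilon_k)\ \ (k<K),\qquad v_K'=v_K. \tag{1}$$
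*Suppose $v'\in[0,1]^K$. Let $P$ and $P'$ be the laws of the click pattern under $(w,v)$ and $(w',v')$, and let $P_\emptyset$ be the point mass on the empty pattern. Then*
$$P'=\frac{P+\epsilon_0P_\emptyset}{1+\epsilon_0},\qquad \mathrm{KL}(P\|P')\le\frac{\epsilon\,\epsilon_0}{2(1-w_K)}.$$

*Proof.* The clicked positions form a Markov chain started at 0. With $v_0=0$, it moves from $j$ to $k>j$ with probability $(1-v_j)w_k\prod_{j<i<k}(1-w_i)$, and it stops with the remaining probability. For $1\le i<K$, the identity $\epsilon_{i-1}=(1-w_i)\epsilon_i$ gives
$$1-w_i'=(1-w_i)\frac{1+\epsilon_i}{1+\epsilon_{i-1}}.$$
These factors telescope. Hence every transition out of a position $j\ge1$ is unchanged, and every move from 0 to a position is divided by $1+\epsilon_0$. This proves the first claim.

With $S=\prod_{k\le K}(1-w_k)$, it follows that
$$\mathrm{KL}(P\|P')=\log(1+\epsilon_0)-S\log(1+\epsilon_0/S)\le\frac{\epsilon_0^2}{2S}=\frac{\epsilon\,\epsilon_0}{2(1-w_K)}.\qquad\square$$

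We now realize both sides of (1) with the same features. Given $m\ge0$, set
$$\epsilon=c_0\min\Big\{\frac1{\sqrt{qn}},\ \frac{\eta}{\sqrt{m+1}}\Big\}, \tag{2}$$
where $c_0\le c_\mu/4$ is a sufficiently small constant depending only on $\mu$.

Let $z_k=1-k/(2K^2)$ for $0\le k<K$. Define $z_K\in(0,1/2]$ by $\mu(z_K)=\mu(0)(1+\epsilon/2)$. Put $w_k=\mu(z_k)$ and define $w',v'$ by (1). Since $v_k-\epsilon\le v_k'\le v_k$ and $\epsilon<\eta$, the profile $v'$ is strictly decreasing. Since $1-\alpha\le1-w_k\le1-\alpha+k_\mu/(2K)$ for $k<K$, we have
$$\epsilon q\le\epsilon_0\le C\epsilon q. \tag{3}$$
Let $z_k'=\mu^{-1}(w_k')$ and $\delta_k=z_k-z_k'$. From $\mu(0)\epsilon_{k-1}/2\le w_k-w_k'\le\epsilon$ we obtain
$$c\,\epsilon_{k-1}\le\delta_k\le\frac{\epsilon}{c_\mu}\le\frac1{4K^2}. \tag{4}$$
In particular $z_k'>0$ for $k<K$. Also $z_K'<0$, because $w_K'<\mu(0)$.

For an angle $\phi\in(0,\pi/2)$, define in the first two coordinates
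$$\theta=(1,0),\qquad\theta'=(\cos\phi,-\sin\phi),\qquad x_k=(z_k,y_k)\quad(k\le K),$$
$$y_k=\frac{z_k\cos\phi-z_k'}{\sin\phi}=\frac{\delta_k-z_k(1-\cos\phi)}{\sin\phi}. \tag{5}$$
Items $j>K$ have $x_j=0$. Then $\theta^\top x_k=z_k$ and $\theta'^\top x_k=z_k'$.

Unless stated otherwise, we take $\sin\phi=1/(2K)$. Since $0\le z_k(1-\cos\phi)\le\sin^2\phi$, (4) gives $|y_k|\le1/(2K)$. For any $\phi$ with this last property,
$$\|x_k\|_2<z_{k-1}\le1\qquad(k\le K), \tag{6}$$
because $z_{k-1}^2-z_k^2\ge\frac34\cdot\frac1{2K^2}>y_k^2$. Thus $\mathcal I=(\theta,v)$ and $\mathcal I'=(\theta',v')$ are instances near $v$.

Write $\mathbb P$ and $\mathbb P'$ for probabilities under these instances. Let $A^\circ=(1,\dots,K)$, and let $N$ count the steps with $A_t\ne A^\circ$.

**Lemma 2.**

*(i) In $\mathcal I$, the list $A^\circ$ is optimal. Every list that does not begin with $(1,\dots,K-1)$ has regret at least $c_\mu p\eta/2$.*

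*(ii) If $L>K$, then in $\mathcal I'$ the list $A^\circ$ has regret at least $c\,v_Kp\,\epsilon$.*

*(iii) For any algorithm and any event $G\subseteq\{N\le m\}$ determined by its history and private randomness, $\mathbb P'(G)\ge\mathbb P(G)-1/8$.*

*Proof.* (i) Optimality holds because $w_1>\dots>w_K>\mu(0)$. Let $k<K$ be the first position with $a_k\ne k$. Then $w_k-w(a_k)\ge c_\mu/(2K^2)$. If item $k$ is at position $j>k$, exchanging it with $a_k$ increases the reward by
$$(v_k-v_j)\big(w_k-w(a_k)\big)\prod_{i\ne k,j}\big(1-v_iw(a_i)\big)\ge c_\mu p\eta/2.$$
If item $k$ is absent, the same formula applies with $j=K+1$.

(ii) Replacing item $K$ by item $K+1$ gains at least $pv_K(\mu(0)-w_K')\ge pv_K\mu(0)\epsilon/4$.

(iii) By Lemma 1 and (3), displaying $A^\circ$ contributes divergence at most $C\epsilon^2q$. For any other list, reveal all attraction and termination indicators. The Bernoulli bound $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$ shows that the divergence is at most
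$$\sum_{k\le K}\frac{\epsilon_{k-1}^2}{1-\alpha}+\sum_{k<K}\frac{\epsilon_k^2}{v_K}\le\frac{C\epsilon^2}{v_K}.$$
The last step uses $\epsilon_{k-1}\le(1-\mu(0))\epsilon_k$.

Modify the algorithm so that it switches permanently to $A^\circ$ just before $N$ would exceed $m$. The two algorithms agree when no switch occurs, which is the event $\{N\le m\}$ for the original algorithm. By the chain rule, (2) and $\eta^2\le v_K$, the total divergence for the modified algorithm is at most
$$C\epsilon^2(qn+m/v_K)\le2Cc_0^2\le1/32.$$
Pinsker's inequality finishes the proof. $\square$

### 3.2 Results

Call a list a *probe* if it equals $(1,\dots,K-1,j)$ for some $j>K$. A probe is cheap and informative. Its last item has known attraction, so its click rate reveals how many users reach the last position. However, an optimistic algorithm never displays a probe at a valid step of $\mathcal I$. This leads to the main theorem.

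**Theorem 1.** *Let $L>K$ and $0\le M\le n/4$. For every $M$-optimistic index algorithm, there is an instance near $v$ on which*
$$\mathcal R(n)\ge c\,v_Kp\,\min\Big\{\sqrt{\frac nq},\ \frac{\eta n}{\sqrt{M+1}},\ \eta n^{2/3}\Big\}. \tag{7}$$
*For capped index algorithms, the third term can be omitted. For $M$-optimistic list algorithms, (7) holds whenever $n\ge n_0:=(\eta^2q)^{-3}$.*

If $n\ge n_0$ and $M+1\le\eta^2qn$, the first term is the smallest, and the theorem reads
$$\mathcal R(n)\ge c\,v_K\sqrt n\prod_{k<K}\beta(v_k),\qquad\beta(s)=\frac{1-\alpha s}{\sqrt{1-\alpha}}. \tag{8}$$
We have $\beta(s)>1$ exactly when $s<v^\star:=1/(1+\sqrt{1-\alpha})$. This threshold exceeds $1/2$ for every link, and it is about $0.66$ for the logistic link.

*Proof.* We first examine a valid step in $\mathcal I$.

An index algorithm has $U_t(K)\ge w_K>\mu(0)\ge U_t(j)$ for all $j>K$, so it does not display a probe. If it is capped, then (6) also gives
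$$U_t(k)\ge\mu(z_k)>\mu(\|x_{k+1}\|_2)\ge U_t(k+1)\qquad(k<K),$$
so it displays exactly $A^\circ$.

For list algorithms we choose $\sin^2\phi=\min_k\delta_k$ instead. By (5), $0\le y_k\le\delta_k/\sin\phi$ and $y_K>0$. Since $n\ge n_0$, we have $\epsilon\le c_0\eta^3q$. Then (3) and (4) give $y_k^2\le C\epsilon/q\le1/(4K^2)$ for small $c_0$, so this angle is admissible. For $k<K$, (5) yields
$$x_k=\lambda_k\theta+\frac{y_k}{y_K}x_K,\qquad\lambda_k=z_k-\frac{z_Ky_k}{y_K}=\frac{z_Kz_k'-z_kz_K'}{y_K\sin\phi}\in(0,z_k].$$

Suppose the maximizing pair consists of a probe and some $\vartheta\in\Theta_t$. The probe is at least as good as $A^\circ$ under $\vartheta$, so $\vartheta^\top x_K\le0$. Hence $\vartheta^\top x_k\le\lambda_k\le\theta^\top x_k$ for all $k<K$. Since $\theta^\top x_K>0$, the feasible pair $(A^\circ,\theta)$ has strictly larger value, a contradiction. Thus list algorithms also avoid probes at valid steps.

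Take $m=M+n^{2/3}/4\le n/2$. Let $N_0$ count the lists that do not begin with $(1,\dots,K-1)$. If $\mathbb P(N_0>n^{2/3}/4)\ge1/4$, then Lemma 2(i) gives regret at least $c\,p\eta n^{2/3}$ in $\mathcal I$, and we are done.

Otherwise $\mathbb P(N\le m)\ge1/4$, because in $\mathcal I$ the count $N$ is at most $N_0$ plus the number of invalid steps. Lemma 2(iii) gives $\mathbb P'(N\le m)\ge1/8$. By Lemma 2(ii), the regret in $\mathcal I'$ is at least $c\,v_Kp\,\epsilon n$. Substituting (2) proves (7).

For a capped algorithm, take $m=M$. Then $\mathbb P(N\le m)\ge1/2$ directly, and the same argument gives the stronger bound. $\square$

The next theorem makes no assumption on the form of the algorithm.

**Theorem 2.** *Let $L=K$ and $1\le R\le c\,p\eta n$. Suppose that on every instance near $v$, an algorithm has $\mathcal R(n)\le R$ and outputs $\hat\theta_n$ satisfying $\|\hat\theta_n-\theta_*\|_{V_n}\le\rho$ with probability at least $7/8$. Then*
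$$\rho\ge c\min\Big\{\sqrt{p/q},\ p\sqrt{\eta^3n/R}\Big\}.$$

To compare with [5], take the logistic link, $d=2$, $v_k=(K+1-k)/K^2$ and $n=\lceil n_0\rceil$. Then $p\ge1-\alpha$, $\eta=K^{-4}$ and $\log n=O(K)$. For large $K$, any regret bound $\mathrm{poly}(K)\sqrt n$ forces $\rho\ge c(1+e)^{(K-1)/2}$. Lemma 1 of [5] states $\rho=O(\sqrt K)$ here. That lemma and Theorem 1 of [5] therefore cannot both hold, even if the algorithm and the estimator are replaced.

*Proof.* Take $m=16R/(c_\mu p\eta)$, which lies in $[1,n/2]$. Lemma 2(i) and Markov's inequality give $\mathbb P(N\le m)\ge7/8$.

Let $Z$ count the steps at which $A^\circ$ is displayed and its last item is clicked. In $\mathcal I$ this click has probability $\kappa\ge p\mu(0)$. So $Z-\kappa(n-N)$ is a sum of martingale differences with variance at most $n\kappa$. The assumption on $R$, with $c$ small, ensures $n\kappa\ge128$. By Chebyshev's inequality, this sum exceeds $n\kappa/4$ in absolute value with probability at most $1/8$. Therefore the event
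$$G=\big\{N\le m,\ Z\ge n\kappa/4,\ \|\hat\theta_n-\theta\|_{V_n}\le\rho\big\}$$
has $\mathbb P(G)\ge5/8$.

By Lemma 2(iii), $\mathbb P'(G)\ge1/2$. So some outcome in $G$ also satisfies $\|\hat\theta_n-\theta'\|_{V_n}\le\rho$. For this outcome, (4) gives
$$2\rho\ge\|\theta-\theta'\|_{V_n}\ge\delta_K\sqrt Z\ge c\,\epsilon\sqrt{np}.$$
Substituting (2) completes the proof. $\square$

## 4 Algorithms and Matching Upper Bounds

Put $D=d\log(2n)$. For the list displayed at step $t$, let $e_{t,k}=\prod_{j<k}(1-v_jw_t(a^t_j))$ be the probability that position $k$ is examined.

Suppose $u_k\le1$ is at least $w_t(a^t_k)$ and at least the $k$-th largest attraction probability. The optimal reward is then at most $1-\prod_k(1-v_ku_k)$. Telescoping the products bounds the regret of step $t$ by
$$\sum_{k=1}^Ke_{t,k}\,v_k\big(u_k-w_t(a^t_k)\big). \tag{9}$$

### 4.1 Optimism from the First Click

We combine the first-click rule considered in [4] with a generalized linear confidence set in the style of [10]. Call a position *clean* if no earlier position was clicked in that step. Summing over the clean observations $(x,y)$ up to step $t$, where $y$ is the click indicator, define
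$$W_t=KI+\sum xx^\top,\qquad g_t(\vartheta)=c_\mu K\vartheta+\sum\big(\mu(\vartheta^\top x)-y\big)x.$$
Let $r=\frac12\sqrt{D+2\log(16n)}+c_\mu\sqrt K$. Let $\Theta_{t+1}$ be the set of $\vartheta\in\mathbb B$ with $\|g_t(\vartheta)\|_{W_t^{-1}}\le r$, or $\mathbb B$ if this set is empty.

> **Algorithm 1.** At step $t$, sort the items by $U_t(a)=\max_{\vartheta\in\Theta_t}\mu(\vartheta^\top x_{t,a})$ and display the first $K$.
>
> *Uncapped variant.* If some item has $\|x_{t,a}\|_{W_{t-1}^{-1}}>n^{-1/3}$, first raise the index of one such item to 1.

**Theorem 3.** *For every decreasing profile, the following hold.*

*(i) Algorithm 1 is capped and 0-optimistic, and*
$$\mathcal R(n)\le1+C\sqrt{D(D+K)\,n\sum_{k=1}^Kv_k^2\prod_{j<k}\max\{1,\beta(v_j)\}^2}.$$

*(ii) The uncapped variant is 0-optimistic and has $\mathcal R(n)\le C\big(D+K\sqrt{D+K}\big)n^{2/3}$.*

*(iii) However the lists are chosen, with probability at least $7/8$ every $\hat\theta_n\in\Theta_{n+1}$ satisfies $\|\hat\theta_n-\theta_*\|_{V_n}\le C\sqrt{D(D+K)\,p/q}$.*

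If $v_1\le1/2$, the products in (i) grow geometrically, so the sum is at most $C\prod_{j<K}\beta(v_j)^2$. Passing to an instance near $v$ changes this product by at most a constant factor. Also $K\le C\log n$ when $n\ge n_0$. Hence (8) is tight up to a factor $O(d\log n/v_K)$.

The same argument applies when $v_1$ is bounded away from $v^\star$ from below. If instead all $v_k\ge v^\star$, the sum is at most $K$, so the threshold is sharp. Part (iii) shows that the exponential term of Theorem 2 is also sharp.

*Proof.* We use Theorem 1 of [11]. For predictable vectors $x_i$ and conditionally $\frac12$-sub-Gaussian noises $\chi_i$, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_i\chi_ix_i\Big\|^2_{W^{-1}}\le\frac14\Big(\log\frac{\det W}{\det W_0}+2\log\frac1\delta\Big),\qquad W=W_0+\sum_ix_ix_i^\top.$$
Whether a position is clean is determined before its own attraction is drawn, so the theorem applies. We have $\log(\det W_n/\det W_0)\le d\log(1+n/d)\le D$. Thus, with probability at least $1-1/(16n)$, we have $\|g_t(\theta_*)\|_{W_t^{-1}}\le r$ for all $t$. On this event all steps are valid, and its complement contributes at most 1 to the regret.

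Since $(\vartheta-\theta_*)^\top(g_t(\vartheta)-g_t(\theta_*))\ge c_\mu\|\vartheta-\theta_*\|^2_{W_t}$, on the same event
$$\|\vartheta-\theta_*\|_{W_t}\le2r/c_\mu\le C\sqrt{D+K}\qquad(\vartheta\in\Theta_{t+1}). \tag{10}$$

Let $b_{t,k}=\|x_{t,a^t_k}\|_{W_{t-1}^{-1}}$ and $s_t=\sum_{k\text{ clean}}b_{t,k}^2\le1$. Then $\det W_t\ge(1+s_t)\det W_{t-1}$, so $\sum_ts_t\le2D$. Given the list, position $k$ is clean with probability $o_{t,k}=\prod_{j<k}(1-w_t(a^t_j))$. Hence
$$\mathbb E\sum_{t,k}o_{t,k}b_{t,k}^2\le2D. \tag{11}$$

(i) Apply (9) with $u_k=U_t(a^t_k)$. By (10),
$$\mathcal R(n)\le1+C\sqrt{D+K}\ \mathbb E\sum_{t,k}e_{t,k}v_kb_{t,k}.$$
With $s=\sqrt{1-w}$, the ratio $(1-v_jw)/\sqrt{1-w}$ equals $(1-v_j)/s+v_js$. This is convex in $s\in[\sqrt{1-\alpha},1]$, so it is at most $\max\{1,\beta(v_j)\}$. Therefore
$$e_{t,k}\le\sqrt{o_{t,k}}\prod_{j<k}\max\{1,\beta(v_j)\}.$$
The Cauchy–Schwarz inequality and (11) give the claim.

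(ii) A raised item occupies position 1, which is always clean. Since $\sum_ts_t\le2D$, at most $2Dn^{2/3}$ steps raise an item. By (9) and (10), every other step has regret at most $CK\sqrt{D+K}\,n^{-1/3}$.

(iii) Given the list, the event $\mathcal C_t\ge k$ has probability at most $e_{t,k}\le(p/q)o_{t,k}$. By (11),
$$\mathbb E\operatorname{tr}(W_n^{-1}V_n)\le d+\mathbb E\sum_t\sum_{k\le\mathcal C_t}b_{t,k}^2\le CDp/q.$$
Now use $V_n\preceq\operatorname{tr}(W_n^{-1}V_n)\,W_n$, Markov's inequality at level $1/16$, and (10). $\square$

If the user's exit were revealed, every examined position could be treated as clean. The proof of (i) would then have $o_{t,k}=e_{t,k}$, and the products would disappear. The exponential price is thus caused by the unobserved exit.

### 4.2 Relaxing Optimism

Suppose a fair coin decides whether item $a$ or item $b$ fills a position. Given a click there, the probability that $a$ was displayed is $Q_{\theta_*}(a,b)$, where
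$$Q_\vartheta(a,b)=\frac{\mu(\vartheta^\top x_{t,a})}{\mu(\vartheta^\top x_{t,a})+\mu(\vartheta^\top x_{t,b})}.$$
This probability does not depend on $v$.

Algorithm 2 learns from such comparisons. It uses one learner per position, as in ranked bandits [12], together with equilibrium play from contextual dueling bandits [13, 14] and inverse gap weighting [15]. To limit the number of invalid steps, we add a small bias toward items of large norm and explore items of small norm less often.

> **Algorithm 2.** *Parameter:* $\tau\ge\sqrt{D/n}$. Put $\xi=D/(n\tau^2)\le1$. Each position keeps a probability density on $\mathbb B$, initially uniform.
>
> At step $t$, give the items distinct ranks $\mathrm{rk}(a)\in[L]$ in increasing order of $\|x_{t,a}\|_2$. Fill positions $k=1,\dots,K$ in turn from the remaining items, as follows.
>
> 1. Let $\hat Q$ be the average of $Q_\vartheta$ under the density of position $k$. Put
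> $$H(a,b)=\log\frac{\hat Q(a,b)}{\hat Q(b,a)}+\tau\big(\mathrm{rk}(a)-\mathrm{rk}(b)\big).$$
> 2. Find a distribution $\nu$ such that $\gamma_a:=-\sum_bH(a,b)\nu_b\ge0$ for all $a$. Let $b_0$ be the item of least rank in its support.
> 3. Put $\pi_a=\dfrac{\tau}{L(\tau+\gamma_a)}$, and multiply $\pi_a$ by $\xi$ if $\mathrm{rk}(a)<\mathrm{rk}(b_0)$.
> 4. Draw $b\sim\nu$. Independently, draw a challenger $a$ with probability $\pi_a$, or none with the remaining probability. If there is no challenger, place $b$. Otherwise place $a$ or $b$ by a fair coin.
>
> After the step, update each clicked position that had a challenger. Multiply its density by $Q_\vartheta(a,b)$ if $a$ was placed, and by $Q_\vartheta(b,a)$ otherwise. Then normalize.

The distribution $\nu$ exists by the minimax theorem, since $H$ is antisymmetric. Moreover $\sum_a\nu_a\gamma_a=0$, so $\gamma$ vanishes on the support of $\nu$.

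To count invalid steps, we represent Algorithm 2 as a capped index algorithm. Give the displayed items the indices $U_t(a^t_k)=\min_{j\le k}\mu(\|x_{t,a^t_j}\|_2)$. Give each other item the index $\min\{U_t(a^t_K),\mu(\|x_{t,a}\|_2)\}$.

**Theorem 4.** *For every decreasing profile, Algorithm 2 has $\mathcal R(n)\le CKLn\tau$, and its expected number of invalid steps is at most $CKLD/(p\tau^2)$. In particular, $\tau=\sqrt{D/n}$ gives $\mathcal R(n)\le CKL\sqrt{dn\log(2n)}$.*

Theorem 1 already applies with $d=2$ and $L=K+1$. There, Algorithm 2 has regret $\tilde O(K^2\sqrt n)$, which establishes the exponential separation from (8).

*Proof.* Fix a position $k$, and condition on the past and on the items already placed. Define
$$\zeta_a=\sum_b\nu_b\Big(\log\frac{w_t(a)}{w_t(b)}-\log\frac{\hat Q(a,b)}{\hat Q(b,a)}\Big),\qquad J_t=\sum_a\pi_a\zeta_a^2.$$

We first bound the total estimation error. The set $(1-1/n)\theta_*+\mathbb B/n$ has initial mass $n^{-d}$. On this set, $\log Q_\vartheta$ differs from $\log Q_{\theta_*}$ by at most $C/n$. The product of $\hat Q$ over the recorded outcomes equals the average over $\mathbb B$ of the corresponding product of $Q_\vartheta$. Hence the sum of $\log(Q_{\theta_*}/\hat Q)$ over these outcomes is at most $d\log n+C$.

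Given a pair $(a,b)$, an outcome is recorded with probability at least $e_{t,k}\mu(-1)$, and it then has law $Q_{\theta_*}$. All values of $Q_\vartheta$ lie in $[\mu(-1)/2,\,1-\mu(-1)/2]$, where the log-odds function is Lipschitz. Taking expectations and applying the inequalities of Pinsker and Jensen gives
$$\mathbb E\sum_te_{t,k}J_t\le CD. \tag{12}$$

Next we bound the regret. Put $\ell(a)=\log w_t(a)+\tau\,\mathrm{rk}(a)$. By the definitions,
$$\ell(a)-\sum_b\nu_b\ell(b)=\zeta_a-\gamma_a. \tag{13}$$
Let $a^*$ be the most attractive remaining item. Then $w_t(a^*)-w_t(a)\le\ell(a^*)-\ell(a)+L\tau$ for every remaining $a$. So the conditional mean of $w_t(a^*)-w_t(a^t_k)$ is at most
$$L\tau+\zeta_{a^*}-\gamma_{a^*}+\tfrac12\sum_a\pi_a(\gamma_a-\zeta_a).$$
The terms satisfy
$$\zeta_{a^*}-\gamma_{a^*}\le\tau+\frac{\zeta_{a^*}^2}{4(\tau+\gamma_{a^*})}\le\tau+\frac{LJ_t}{4\xi\tau},\qquad\sum_a\pi_a\gamma_a\le\tau,\qquad\sum_a\pi_a|\zeta_a|\le\tau+\frac{J_t}{4\tau}.$$
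The conditional mean is therefore at most $(L+2)\tau+LJ_t/(\xi\tau)$. Applying (9) with $u_k=w_t(a^*)$, and then (12), gives
$$\mathcal R(n)\le CKL\Big(n\tau+\frac{D}{\xi\tau}\Big)\le CKLn\tau.$$

Finally, we count invalid steps. Call position $k$ *unsafe* if $\mu(\|x_{t,a^t_k}\|_2)<w_t(a^*)$. A step with no unsafe position is valid. If $\mu(\|x_{t,b_0}\|_2)\ge w_t(a^*)$, only a challenger of rank below $\mathrm{rk}(b_0)$ can make the position unsafe. Such a challenger is drawn with probability at most $\xi$.

Otherwise $w_t(a^*)>w_t(b_0)$ and $\|x_{t,a^*}\|_2>\|x_{t,b_0}\|_2$. So $a^*$ has higher rank than $b_0$, and $\ell(a^*)-\ell(b_0)\ge\tau$. By (13), $\zeta_{a^*}-\zeta_{b_0}\ge\tau+\gamma_{a^*}$. Since $\pi_{b_0}\ge\pi_{a^*}=\tau/(L(\tau+\gamma_{a^*}))$, this implies $J_t\ge\tau^2/(2L)$.

In both cases the position is unsafe with probability at most $\xi+2LJ_t/\tau^2$. Summing over $t$ and $k$, using (12) and $e_{t,k}\ge p$, proves the claim. $\square$

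Together, these results determine the price of optimism at every horizon when the termination probabilities sum to at most one.

**Corollary 1.** *Let $d\ge2$, $L>K$ and $0\le M\le n/4$. Consider all instances with decreasing profiles satisfying $\sum_kv_k\le1$. Up to factors polynomial in $K,L,d$ and $\log(2n)$, the smallest worst-case regret of an $M$-optimistic index algorithm is*
$$\min\Big\{(1-\alpha)^{-(K-1)/2}\sqrt n,\ \ \frac{n}{\sqrt{M+1}},\ \ n^{2/3}\Big\}.$$
*For capped index algorithms, the same statement holds without the third term.*

*Proof.* On this class, $p\ge1-\alpha$. The lower bounds follow from Theorem 1 with $v_k=(K+1-k)/K^2$.

Theorem 3 attains the first and third terms. The second is trivial for $M<1$. For $M\ge1$, run Algorithm 2 with $\tau=\sqrt{C'KLD/M}$, where $C'$ is a sufficiently large constant. By Theorem 4 and Markov's inequality, it is $M$-optimistic and attains the second term. $\square$

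## 5 Conclusion

In the contextual DCM, the regret and confidence bounds of [5] cannot be attained together by any algorithm. For optimistic algorithms at long horizons, each position whose termination probability is below $v^\star$ multiplies the regret lower bound by $\beta(v_k)>1$. When the whole profile is bounded away from $v^\star$ from below, using only the first click already achieves the optimal exponential rate. The later clicks can remove this exponential factor, but only if the agent sometimes displays an item of known attraction in place of one that may be better.

Our bounds do not determine the sharp dependence on $d$ and $L$, and we do not claim that Algorithm 2 is efficient in high dimension. We also make no claim about Thompson sampling, or about algorithms that ignore the features, such as that of [4].
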